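# PROJECTION-FREE ITERATIONS WITH AN INTERIOR ANCHOR FOR WEAKLY INWARD PSEUDOCONTRACTIONS: STRONG CONVERGENCE AND COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $T$ be a continuous, weakly inward pseudocontraction on a closed convex set $C$, and suppose that $T$ has a fixed point. For Lipschitz inward $T$, Tufa and Zegeye proved that an anchored iteration converges strongly if its coefficients, which depend on the orbit, satisfy four limit conditions. We show that, for an anchor in the interior of $C$, a finite backtracking rule gives strong convergence in the same Banach spaces, with no Lipschitz condition and no assumption on the orbit. Suppose further that $T$ is $L$-Lipschitz, that $C$ contains the ball of radius $r$ about the anchor, and that a fixed point lies within distance $D$ of the anchor. For small $r/D$ and $\varepsilon/(LD)$, the best deterministic projection-free method needs, in the worst case over Banach spaces, on the order of $(LD/\varepsilon)\sqrt{D/r}$ evaluations to reach residual $\varepsilon$. This holds up to constants for nonexpansive mappings and up to a logarithmic factor in general. Without an interior anchor, no such method converges for all inward contractions in a nonseparable Hilbert space.

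**KEYWORDS:** Fixed points, pseudocontractive non-self mappings, weakly inward condition, projection-free methods, complexity.

**AMS Subject Classification:** 47H09, 47H10, 47J25, 65J15.

## 1. INTRODUCTION

Throughout, $E$ is a real Banach space with normalized duality mapping $J$, and $C\subset E$ is nonempty, closed and convex. A mapping $T:C\to E$ is *pseudocontractive* if $A:=I-T$ is *accretive*, that is, if for all $x,y\in C$ some $j\in J(x-y)$ satisfies $\langle Ax-Ay,j\rangle\ge0$. By Kato [6], this amounts to

$$\|x-y\|\le\|x-y+\lambda(Ax-Ay)\|\qquad(x,y\in C,\ \lambda\ge0).\tag{1.1}$$

Put $I_C(x)=\{x+c(z-x):c\ge1,\ z\in C\}$. We call $T$ *inward* if $Tx\in I_C(x)$ for all $x\in C$, and *weakly inward* if $Tx\in\overline{I_C(x)}$ for all $x\in C$. The fixed point set is $F(T)$, and $B(x,r)$ denotes a closed ball. Two hypotheses will recur.

**(H1)** $T:C\to E$ is continuous, pseudocontractive and weakly inward, and $F(T)\ne\emptyset$.

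**(H2)** $E$ is reflexive, its norm is uniformly Gâteaux differentiable, and each nonempty closed bounded convex subset of $C$ has the fixed point property for nonexpansive mappings.

Every uniformly smooth space satisfies (H2). The preprint [14] would make the last requirement of (H2) automatic, but we do not use it.

For Lipschitz pseudocontractive self-mappings, Chidume and Zegeye [2] proved under (H2) the strong convergence of an iteration that goes back to Bruck [1]. Self-mappings that are only uniformly continuous or continuous were treated in [18, 20].

When $T(C)\not\subset C$, the iterates must be kept in $C$. The usual tool is a sunny nonexpansive retraction, which may be expensive or may not exist. Colao and Marino [3] proposed shortening the step instead, for nonexpansive inward mappings on strictly convex subsets of Hilbert spaces. Tufa and Zegeye carried this idea to Banach spaces.

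**Theorem TZ** ([17, Theorem 3.2]). *Assume (H1) and (H2), and let $T$ be Lipschitz and inward. Given $u,x_1\in C$ and $\mu_n\in(0,1)$, let*

$$x_{n+1}=\alpha_n\big(\mu_nu+(1-\mu_n)x_n\big)+(1-\alpha_n)Tx_n,\tag{1.2}$$

*where the nondecreasing numbers $\alpha_n\in[\frac12,1)$ are taken large enough that $x_{n+1}\in C$. Suppose that*

$$\text{(i) }\frac{\alpha_n\mu_n}{1-\alpha_n}\to0,\qquad\text{(ii) }\sum\alpha_n\mu_n=\infty,\qquad\text{(iii) }\frac{(1-\alpha_n)^2}{\alpha_n\mu_n}\to0,$$

$$\text{(iv) }\frac{(1-\alpha_n)\alpha_{n-1}\mu_{n-1}}{(1-\alpha_{n-1})\alpha_n\mu_n}-1=o(\alpha_n\mu_n).$$

*Then $\{x_n\}$ converges strongly to a fixed point of $T$.*

Conditions (i) and (ii) force $\sum(1-\alpha_n)=\infty$. On the other hand, the requirement $x_{n+1}\in C$ bounds $1-\alpha_n$ from above by a quantity that depends on $x_n$. Theorem TZ does not say whether these demands are compatible. The coefficients of the later Hilbert space scheme in [19] also depend on the orbit.

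This raises the following question: *when can a fixed point of a non-self pseudocontraction be approximated without projections and without assumptions on the orbit, and at what cost?* We prove the following.

1. Under (H1) and (H2), a backtracking rule makes the recursion (1.2) converge strongly whenever $u\in\operatorname{int}C$. If approximate nearest points are allowed, the rule works for every $C$ and every $u\in C$ (Theorem 3.2). The underlying Theorem 3.1 contains Theorem TZ.
2. Assume (H1), let $T$ be $L$-Lipschitz with $L\ge1$, let $B(u,r)\subset C$, and let a fixed point lie within $D\ge r$ of $u$. In any Banach space, a scheme with prescribed coefficients stays in $C$ and reaches residual $\varepsilon\le LD$ after $O\big((LD/\varepsilon)\sqrt{D/r}\big)$ evaluations, times a logarithmic factor if $L>1$ (Theorem 3.3).
3. For small $r/D$ and $\varepsilon/(LD)$, every deterministic projection-free method needs on the order of $(LD/\varepsilon)\sqrt{D/r}$ evaluations in a suitable uniformly smooth space (Theorem 3.4).
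4. The interior anchor cannot simply be omitted. There is an inward contraction on a compact convex set in a Hilbert space for which, with $u=x_1=0$, conditions (i)–(iv) cannot be met (Theorem 3.5).

For nonexpansive self-mappings, Halpern's iteration [5] needs only $O(D/\varepsilon)$ evaluations [15]; see [8] for recent work. The factor $\sqrt{D/r}$ is therefore the cost of keeping a non-self iteration in $C$ without projecting. To our knowledge it has not been identified before. Interior balls and membership tests also replace projections, by different means, in online convex optimization [10].

## 2. PRELIMINARIES

We use two standard facts. First, $\|x+y\|^2\le\|x\|^2+2\langle y,j\rangle$ for every $j\in J(x+y)$. Second, if the norm is uniformly Gâteaux differentiable, then $J$ is single-valued and norm-to-weak* uniformly continuous on bounded sets.

**Lemma 2.1** ([11, 12]; see also [17, Lemma 2.3]). *Assume (H1). For $x\in C$ and $\lambda>0$ there is a unique $R_\lambda x\in C$ with $R_\lambda x+\lambda AR_\lambda x=x$. If (H2) also holds and $u\in C$, then $y_\theta:=R_{1/\theta}u$ converges strongly as $\theta\to0^+$. Its limit $Qu$ is the unique point of $F(T)$ satisfying*

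$$\langle Qu-u,J(Qu-p)\rangle\le0\qquad(p\in F(T)).$$

**Lemma 2.2.** *Assume (H1), and let $u\in C$ and $p\in F(T)$. Then $R_\lambda$ is nonexpansive, $R_\lambda p=p$, and*

$$\|x-R_\lambda x\|=\lambda\|AR_\lambda x\|\le\lambda\|Ax\|\qquad(x\in C).$$

*Moreover, $Ay_\theta=\theta(u-y_\theta)$, $\|y_\theta-p\|\le\|u-p\|$ and $\|y_\theta-y_\sigma\|\le|1-\sigma/\theta|\,\|u-y_\sigma\|$.*

*Proof.* The last inequality follows from (1.1) and the identities

$$y_\theta+\theta^{-1}Ay_\theta=u,\qquad y_\sigma+\theta^{-1}Ay_\sigma=u-(1-\sigma/\theta)(u-y_\sigma).$$

The other assertions follow directly from (1.1) and the definition of $R_\lambda$. □

**Lemma 2.3.** *Let $a_n\ge0$, $\gamma_n\in(0,1]$ and $\sum\gamma_n=\infty$. Suppose that, for each $\delta>0$,*

$$a_{n+1}\le(1-\gamma_n/2)a_n+\delta(\gamma_n+\gamma_{n+1})$$

*for all large $n$. Then $a_n\to0$.*

*Proof.* The numbers $b_n=a_n-\delta\gamma_n-4\delta$ eventually satisfy $b_{n+1}\le(1-\gamma_n/2)b_n$. Hence $\limsup b_n\le0$, and so $\limsup a_n\le5\delta$. □

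## 3. MAIN RESULTS

**Lemma 3.1.** *Assume (H1).*

1) *Let $z,u\in C$, $\theta>0$ and $v=Tz-z+\theta(u-z)$. Then $d(z+\lambda v,C)=o(\lambda)$ as $\lambda\to0^+$. If $u\in\operatorname{int}C$, then $z+\lambda v\in\operatorname{int}C$ for all small $\lambda>0$.*

2) *Let $T$ be $L$-Lipschitz, let $0<h<1$, and let $B(x,\rho)\subset C$ with $\rho>0$. If $y\in C$ and $y=(1-h)x+hTy$, then $B(y,\rho')\subset C$, where $\rho'=(1-h)\rho/(1+hL)$.*

*Proof.* 1) Given $\eta>0$, write $Tz-z=c(z'-z)+\theta b$ with $c\ge1$, $z'\in C$ and $\|b\|<\eta$. For $0<\lambda\le1/(c+\theta)$,

$$z+\lambda v=(1-\lambda c-\lambda\theta)z+\lambda cz'+\lambda\theta(u+b)$$

is a convex combination. It lies within $\lambda\theta\eta$ of $C$. If $u\in\operatorname{int}C$, take $\eta$ so small that $u+b\in\operatorname{int}C$. The combination then lies in $\operatorname{int}C$.

2) If the assertion fails, there is $z\in\partial C$ with $\|z-y\|<\rho'$. Put $x'=(z-hTz)/(1-h)$. Then

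$$\|x'-x\|\le\frac{1+hL}{1-h}\|z-y\|<\rho,$$

so $x'\in\operatorname{int}C$. Since $C$ has interior points, there is a nonzero $f\in E^*$ with $f\le f(z)$ on $C$. We have $f(x')<f(z)$, and weak inwardness gives $f(Tz)\le f(z)$. This contradicts $z=(1-h)x'+hTz$. □

### 3.1. Convergence Theorems for Continuous Pseudocontractive Mappings

As in [1, 2, 17], we compare the iterates with the path $y_\theta$.

**Theorem 3.1.** *Assume (H1). Let $u,x_n\in C$ and $\lambda_n,\theta_n>0$, with $\gamma_n:=\lambda_n\theta_n\le1$. Define $e_n$ by*

$$x_{n+1}+\lambda_nAx_{n+1}=x_n+\gamma_n(u-x_n)+\lambda_ne_n.\tag{3.1}$$

*Suppose that*

$$\theta_n\to0,\qquad\sum\gamma_n=\infty,\qquad\frac{\theta_n}{\theta_{n+1}}-1=o(\gamma_n+\gamma_{n+1}),\qquad\frac{\|e_n\|}{1+\|x_n\|}=o(\theta_n).\tag{3.2}$$

*Then $\|x_n-y_{\theta_n}\|\to0$. If $T$ is uniformly continuous on bounded sets, then $\|x_n-Tx_n\|\to0$. If (H2) holds, then $x_n\to Qu$.*

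*Proof.* Write $y_n=y_{\theta_n}$ and $a_n=\|x_n-y_n\|$. Subtract $y_n+\lambda_nAy_n=y_n+\gamma_n(u-y_n)$ from (3.1) and apply (1.1). This gives

$$\|x_{n+1}-y_n\|\le(1-\gamma_n)a_n+\lambda_n\|e_n\|.$$

The path is bounded, so $\lambda_n\|e_n\|=o(\gamma_n)(1+a_n)$. By Lemma 2.2, $\|y_{n+1}-y_n\|=o(\gamma_n+\gamma_{n+1})$. Lemma 2.3 now yields $a_n\to0$. The remaining assertions follow from $Ay_n\to0$ and Lemma 2.1. □

**Remark 3.1.** Theorem TZ is the case $\lambda_n=1-\alpha_n$, $\gamma_n=\alpha_n\mu_n$. Conditions (i), (ii) and (iv) give the first three parts of (3.2). Also $e_n=Ax_{n+1}-Ax_n$, so $\|e_n\|=O(\lambda_n)(1+\|x_n\|)$ for Lipschitz $T$. Condition (iii) says that $\lambda_n=o(\theta_n)$, which gives the fourth part.

We now give a rule that enforces (3.2). Fix a mapping $P:E\to E$; the projection-free case is $P=I$. For $x\in C$ put

$$w(x,\theta,\lambda)=x+\lambda\big(Tx-x+\theta(u-x)\big).$$

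Call $\lambda$ *acceptable at* $(x,\theta)$ if $w=w(x,\theta,\lambda)$ satisfies

$$Pw\in C\quad\text{and}\quad\|Pw-w\|+\lambda\|APw-Ax\|\le\lambda\theta^2.\tag{3.3}$$

Starting from any $x_1\in C$ and $\tau_1=1$, define

$$\begin{cases}\theta_n=\tau_n^{-1/2},\\ \lambda_n=\text{the largest of }\frac12,\frac14,\frac18,\dots\text{ that is acceptable at }(x_n,\theta_n),\\ x_{n+1}=Pw(x_n,\theta_n,\lambda_n),\qquad\tau_{n+1}=\tau_n+\lambda_n.\end{cases}\tag{3.4}$$

For $P=I$ this is the recursion (1.2) with a different choice of coefficients.

**Theorem 3.2.** *Assume (H1), let $u\in C$, and suppose that one of the following holds:*

(a) *$u\in\operatorname{int}C$ and $P=I$;*

(b) *$T(C)\subset C$ and $P=I$;*

(c) *$P(E)\subset C$, and $\|Pw-w\|\le M\,d(w,C)$ for some constant $M$ and all $w\in E$.*

*Then (3.4) is well defined and satisfies (3.2). In particular, under (H2), $\{x_n\}$ converges strongly to $Qu$.*

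*Proof.* **Step 1.** *For $z\in C$ and $\bar\theta\in(0,1]$, some $\lambda=2^{-j}$, $j\ge1$, is acceptable at all $(x,\theta)\in C\times(0,1]$ sufficiently near $(z,\bar\theta)$.*

Put $v=Tz-z+\bar\theta(u-z)$. Choose $\sigma>0$ such that $\|Ax-Az\|\le\bar\theta^2/4$ on $C\cap B(z,\sigma)$. By Lemma 3.1(1), we can fix $\lambda=2^{-j}$ with $\lambda(\|v\|+1)<\sigma$ such that

- in case (a), $z+\lambda v\in\operatorname{int}C$;
- in case (c), $M\,d(z+\lambda v,C)<\lambda\bar\theta^2/4$.

In case (b), $w=w(x,\theta,\lambda)$ is a convex combination of $x$, $Tx$ and $u$, so it lies in $C$.

The point $w$ depends continuously on $(x,\theta)$. In all three cases, therefore, the following hold for $(x,\theta)$ near $(z,\bar\theta)$:

$$Pw\in C,\qquad\|Pw-w\|\le\lambda\bar\theta^2/4,\qquad x,Pw\in B(z,\sigma),\qquad\theta^2\ge3\bar\theta^2/4.$$

These relations imply (3.3). In particular, (3.4) is well defined.

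**Step 2.** *The sequence $\{x_n\}$ is bounded.*

With $w_n=w(x_n,\theta_n,\lambda_n)$, the error in (3.1) satisfies

$$\lambda_ne_n=x_{n+1}-w_n+\lambda_n(Ax_{n+1}-Ax_n).$$

Hence $\|e_n\|\le\theta_n^2\le\theta_n$. For $p\in F(T)$, (1.1) and (3.1) give

$$\|x_{n+1}-p\|\le(1-\gamma_n)\|x_n-p\|+\gamma_n(\|u-p\|+1).$$

This proves boundedness. By (3.1), there is then a constant $M_1$ with

$$\|x_{n+1}+\lambda_nAx_{n+1}-x_n\|\le M_1\lambda_n.\tag{3.5}$$

**Step 3.** *We have $\tau_n\to\infty$.*

The argument adapts the construction of approximate solutions of evolution equations in [7, 9]. Suppose that $\tau_n\to\tau<\infty$. Fix $k$, and define $z_k=x_k$ and $z_{n+1}=R_{\lambda_n}z_n$ for $n\ge k$. Lemma 2.2 gives $\|z_{n+1}-z_n\|\le\lambda_n\|Ax_k\|$, so $\{z_n\}$ converges. By (1.1) and (3.5),

$$\|x_{n+1}-z_{n+1}\|\le\|x_n-z_n\|+M_1\lambda_n.$$

Consequently $\limsup_{i,j\to\infty}\|x_i-x_j\|\le2M_1(\tau-\tau_k)$. Letting $k\to\infty$ shows that $\{x_n\}$ converges to some $z\in C$. Step 1, applied at $(z,\tau^{-1/2})$, now bounds $\lambda_n$ away from zero. This contradicts $\sum\lambda_n<\infty$.

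**Step 4.** By Step 3, $\theta_n\to0$. Since $\gamma_n\ge2(\sqrt{\tau_{n+1}}-\sqrt{\tau_n})$, we have $\sum\gamma_n=\infty$. Finally,

$$0\le\frac{\theta_n}{\theta_{n+1}}-1=\sqrt{1+\lambda_n/\tau_n}-1\le\tfrac12\gamma_n\theta_n.$$

Together with $\|e_n\|\le\theta_n^2$, this proves (3.2). □

**Remark 3.2.** Case (c) is not projection-free. However, such a $P$ exists for every $C$ and every $M>1$, and it need not be continuous, sunny or nonexpansive.

### 3.2. A Scheme with Prescribed Coefficients for Lipschitz Mappings

Let $T$ be $L$-Lipschitz with $L\ge1$. Suppose that $r,D>0$ and

$$B(u,r)\subset C,\qquad\|u-p\|\le D\ \text{ for some }p\in F(T).\tag{3.6}$$

Set

$$K=\max\{16,\,8\sqrt{D/r}\},\qquad h=\frac1{KL},\qquad t_n=n+K,\qquad\beta_n=\frac2{t_n}.$$

Let $m_n=2$ if $L=1$, and $m_n=1+\lceil\log_Kt_n\rceil$ if $L>1$. In both cases $m_n\ge2$. Starting from $x_0=u$, define

$$\begin{cases}z_{n,0}=x_n,\\ z_{n,i+1}=(1-h)x_n+hTz_{n,i}\qquad(0\le i<m_n),\\ x_{n+1}=\beta_nu+(1-\beta_n)z_{n,m_n}.\end{cases}\tag{3.7}$$

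This is Halpern's iteration for an approximate resolvent, a device used in Hilbert spaces in [4]. Below, the estimate of successive differences follows [15], and the final convergence argument follows [16]. The new point is that all points in (3.7) stay in $C$, although membership is never tested.

**Theorem 3.3.** *Assume (H1) and (3.6), and let $T$ be $L$-Lipschitz with $L\ge1$. Then all points in (3.7) belong to $C$, and*

$$\|x_n-Tx_n\|\le\frac{17KLD}{n+K}\qquad(n\ge0).\tag{3.8}$$

*For $0<\varepsilon\le LD$, the number of evaluations of $T$ needed to reach residual at most $\varepsilon$ is at most*

$$\frac{34KD}{\varepsilon}\quad\text{if }L=1,\qquad\frac{17KLD}{\varepsilon}\Big(3+\log_K\frac{17LD}{\varepsilon}\Big)\quad\text{if }L>1.$$

*If (H2) holds, then $x_n\to Qu$.*

*Proof.* Let $\lambda=h/(1-h)$ and $R=R_\lambda$, so that $Rx=(1-h)x+hTRx$. Write

$$w_n=z_{n,m_n},\qquad d_n=\|x_n-Rx_n\|,\qquad\rho_n=\frac{Kr}{3t_n}.$$

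We prove by induction that $x_n$ is defined and

$$B(x_n,\rho_n)\subset C,\qquad d_n\le16D/t_n.\tag{3.9}$$

For $n=0$ we have $\rho_0=r/3$, and Lemma 2.2 gives $d_0\le\lambda(1+L)D\le4D/K$. Now assume (3.9) for all indices up to $n$.

**Step 1: the inner points lie in $C$.** Since $(1-h)/(1+hL)\ge1-2/K$, Lemma 3.1(2) gives

$$B\big(Rx_n,(1-2/K)\rho_n\big)\subset C.\tag{3.10}$$

The choice of $K$ gives $16D\le K^2r/4$, and hence

$$d_n/K\le\tfrac34\rho_n\le(1-2/K)\rho_n.$$

If $z_{n,i}\in C$, then $\|z_{n,i+1}-Rx_n\|\le K^{-1}\|z_{n,i}-Rx_n\|$. By (3.10) and induction on $i$, every $z_{n,i}$ lies in $C$ and satisfies $\|z_{n,i}-Rx_n\|\le K^{-i}d_n$. In particular,

$$\|w_n-Rx_n\|\le\frac{16D}{K^2t_n}\le\min\Big\{\frac r{4t_n},\frac D{t_n}\Big\}.\tag{3.11}$$

If $L>1$, then $K^{m_n}\ge16t_n$, so we also have $\|w_n-Rx_n\|\le D/t_n^2$.

**Step 2: the anchor restores the lost radius.** By (3.10) and (3.11), $C$ contains the ball about $w_n$ of radius $(1-2/K)\rho_n-r/(4t_n)>0$. By convexity, it contains the ball about $x_{n+1}$ of radius

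$$\frac{2r}{t_n}+\Big(1-\frac2{t_n}\Big)\Big[\Big(1-\frac2K\Big)\rho_n-\frac r{4t_n}\Big]\ge\frac{2r}{t_n}+\Big(1-\frac4K\Big)\rho_n-\frac r{4t_n}=\rho_n+\frac{5r}{12t_n}.$$

This exceeds $\rho_{n+1}$.

**Step 3: the estimate for $d_{n+1}$.** For $k\le n$ and every $p'\in F(T)$,

$$\|w_k-p'\|\le\|x_k-p'\|+\frac D{t_k^2},\qquad\|w_k-w_{k-1}\|\le\|x_k-x_{k-1}\|+\frac{2D}{t_{k-1}^2},\tag{3.12}$$

where $k\ge1$ in the second inequality. For $L>1$, this follows from Step 1 and the nonexpansiveness of $R$. For $L=1$, it holds without the error terms, by applying the nonexpansiveness of $T$ in each of the two inner steps.

Since $\sum t_k^{-2}\le1$, the first inequality and (3.7) give $\|w_k-p\|\le2D$. Thus $\|u-w_k\|\le3D$.

Put $s_k=\|x_{k+1}-x_k\|$. For $1\le k\le n$ we have

$$x_{k+1}-x_k=(\beta_k-\beta_{k-1})(u-w_{k-1})+(1-\beta_k)(w_k-w_{k-1}).$$

Using (3.12) and $(1-2/t_k)/t_{k-1}^2\le1/(t_kt_{k-1})$, we obtain

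$$s_k\le\Big(1-\frac2{t_k}\Big)s_{k-1}+\frac{8D}{t_kt_{k-1}}.$$

As $s_0\le d_0+D/K\le8D/t_0$, it follows that $s_k\le8D/t_k$ for $k\le n$. Therefore

$$d_{n+1}\le\|x_{n+1}-w_n\|+\|w_n-Rx_n\|+s_n\le\frac{6D+D+8D}{t_n}\le\frac{16D}{t_{n+1}}.$$

This completes the induction.

**Step 4: the residual and the cost.** We have

$$\|Ax_n\|\le\|ARx_n\|+(1+L)d_n=(h^{-1}+L)d_n=L(K+1)d_n.$$

Since $16(K+1)\le17K$, this gives (3.8). The first $n$ with $t_n\ge17KLD/\varepsilon$ is at most $17KLD/\varepsilon$. Each earlier round uses two evaluations if $L=1$, and at most $3+\log_K(17LD/\varepsilon)$ evaluations if $L>1$.

**Step 5: strong convergence.** Assume (H2) and put $x^*=Qu$. The sequence $\{x_n\}$ is bounded. For fixed $\theta>0$, accretivity gives

$$\theta\langle u-y_\theta,J(x_n-y_\theta)\rangle\le\|Ax_n\|\,\|x_n-y_\theta\|\to0.$$

As $\theta\to0^+$, the pairing on the left tends to $\langle u-x^*,J(x_n-x^*)\rangle$ uniformly in $n$, by Lemma 2.1 and the uniform continuity of $J$. Hence $\limsup_n\langle u-x^*,J(x_n-x^*)\rangle\le0$. By (3.12),

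$$\|x_{n+1}-x^*\|^2\le(1-\beta_n)\|x_n-x^*\|^2+O(t_n^{-2})+2\beta_n\langle u-x^*,J(x_{n+1}-x^*)\rangle.$$

Lemma 2.3 gives $x_n\to x^*$. □

### 3.3. Lower Bounds for Projection-Free Methods

We normalize $u=0$. A *projection-free method* for a class of problems $(C,T)$ with $0\in C$ is a deterministic procedure that, on each problem of the class, produces points $\xi_0,\xi_1,\dots\in C$. It knows $E$ and the class, and it receives only the following further information.

- After naming $\xi_n$, it is told $T\xi_n$.
- Before naming each point, it may make finitely many requests. A request names a finite-dimensional subspace $W\subset E$, and the answer is the set $C\cap W$.

Thus $\xi_n$ is obtained from $n$ evaluations of $T$. A procedure that stops is regarded as repeating its output. Requests cost nothing, and they cover membership tests and the exact line searches of [3, 17]. The method need not stay in the span of the vectors it has seen.

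The next lemma uses the resisting oracle technique of Nemirovsky and Yudin [13]. Let $1<q<\infty$ and $N\in\mathbb N\cup\{\infty\}$, and let $\mathcal H$ be a nonseparable Hilbert space. Put

$$X=\mathbb R\oplus_q\ell_q^N,\qquad E=\mathbb R\oplus_q\ell_q^N(\mathcal H),\qquad V_k=\{(s,y)\in X:y_j=0\text{ for }j>k\}.$$

The space $E$ is uniformly convex and uniformly smooth. For a sequence $\omega=(\omega_k)$ of $N$ unit vectors of $\mathcal H$, define

$$\pi_\omega(s,(z_k))=(s,(\langle z_k,\omega_k\rangle)),\qquad\iota_\omega(s,(y_k))=(s,(y_k\omega_k)).$$

Then $\|\pi_\omega\|\le1$, $\iota_\omega$ is an isometry, and $\pi_\omega\iota_\omega=I$.

**Lemma 3.2.** *Let $C_0\subset X$ be closed and convex with $0\in C_0$. Let $S:C_0\to X$ be an inward contraction with fixed point $p$ such that*

$$S(C_0\cap V_k)\subset V_{k+1}\qquad(0\le k<N).\tag{3.13}$$

*Put $C_\omega=\pi_\omega^{-1}(C_0)$ and $S_\omega=\iota_\omega S\pi_\omega$.*

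1) *$S_\omega$ is an inward contraction on $C_\omega$, with the same constant as $S$ and with fixed point $\iota_\omega p$. If $B(0,r)\subset C_0$, then $B(0,r)\subset C_\omega$.*

2) *For every projection-free method defined on all the problems $(C_\omega,S_\omega)$, there is $\omega$ such that $\pi_\omega\xi_n\in C_0\cap V_n$ for $0\le n<N$.*

*Proof.* 1) Inwardness follows from the identity

$$\pi_\omega\big(x+\lambda(S_\omega x-x)\big)=\pi_\omega x+\lambda(S\pi_\omega x-\pi_\omega x).$$

The other assertions are immediate.

2) We construct $\omega$ while running the method. At stage $n$, the vectors $\omega_1,\dots,\omega_n$ have been chosen and the method is about to name $\xi_n$. Define $\pi_n$ like $\pi_\omega$, with $\omega_k$ replaced by $0$ for $k>n$. Answer each request $W$ by $W\cap\pi_n^{-1}(C_0)$.

When $\xi_n$ is named, choose a unit vector $\omega_{n+1}$ orthogonal to all $\mathcal H$-coordinates of all points and subspaces named so far. If $\pi_n\xi_n\in C_0$, then $S\pi_n\xi_n\in V_{n+1}$ by (3.13). The vector $\iota_\omega S\pi_n\xi_n$ then depends only on $\omega_1,\dots,\omega_{n+1}$, and we return it as the value at $\xi_n$.

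At any moment, call $\omega$ a *completion* if it begins with the vectors already chosen and its other terms are orthogonal to the $\mathcal H$-coordinates of everything named so far. For a completion, $\pi_\omega$ agrees with $\pi_k$ on everything named at stage $k$. All answers given are therefore the true answers for $(C_\omega,S_\omega)$.

Since $\mathcal H$ is nonseparable, completions exist even after countably many requests. Hence stage $n$ ends after finitely many requests, and it ends with $\pi_n\xi_n\in C_0$. Otherwise the method would fail to produce a point of $C_\omega$ on a genuine problem.

The sequence $\omega$ finally constructed is a completion at every stage. Thus $\pi_\omega\xi_n=\pi_n\xi_n\in C_0\cap V_n$. □

**Theorem 3.4.** *Let $L\ge1$, $0<r\le D/400$ and $0<\varepsilon\le LD/128$. There is a nonseparable, uniformly convex and uniformly smooth space $E$ with the following property. For every projection-free method for the inward $L$-Lipschitz pseudocontractions in $E$ that satisfy (3.6) with $u=0$, there is such a problem on which*

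$$\|\xi_n-T\xi_n\|>\varepsilon\qquad\text{for all }n<\frac1{2560}\,\frac{LD}{\varepsilon}\sqrt{\frac Dr}.$$

*Proof.* By scaling we may take $D=1$. Put

$$\eta=\frac{16\varepsilon}L\le\frac18,\qquad\kappa=16r\le\frac1{25},\qquad\delta=5\eta\sqrt\kappa\le\frac18,\qquad N=\Big\lceil\frac1{8\delta}\Big\rceil.$$

Let $\sigma_k=\frac18+(k-1)\delta$ for $1\le k\le N+1$. Then $\sigma_{N+1}\le\frac38$.

Write $t_+=\max\{t,0\}$ and $g(t)=t_+-1+\exp(-t_+)$. The function $g$ is convex, nondecreasing and continuously differentiable. It satisfies $g(t)+g'(t)=t_+$, and $g(t)\ge t^2/3$ on $[0,1]$. Hence $\varphi(t)=\kappa(t-2)+g(t)/4$ is convex, and

$$\varphi'>0,\qquad\varphi(t)+\varphi'(t)=\kappa(t-1)+\frac{t_+}4<\frac{t_+}2,\qquad\varphi(5\sqrt\kappa)>0.\tag{3.14}$$

Choose $q\in(1,\infty)$ with $(1-\eta)(N+1)^{1/q}<1$. In $X$ define

$$C_0=\Big\{(s,y)\in[-\tfrac12,1]^{N+1}:\ y_k\ge\eta\,\varphi\Big(\frac{s-\sigma_k}\eta\Big),\ 1\le k\le N\Big\},$$

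$$S(s,y)=\Big((1-\eta)s+\frac\eta2,\ \frac{(s-\sigma_1)_+}2,\ \dots,\ \frac{(s-\sigma_N)_+}2\Big).$$

The set $C_0$ is compact and convex.

*The fixed point and the ball.* Each coordinate of $S$ is a $(1-\eta)$-Lipschitz function of $s$, so $S$ is a contraction. Its fixed point has $s=\frac12$ and $y_k=(\frac12-\sigma_k)/2$. This point lies in $C_0$ by (3.14), and its norm is at most $(N+1)^{1/q}/2\le1$.

If $\|(s,y)\|\le r$, then $s-\sigma_k\le-\frac1{16}$, and so

$$\eta\,\varphi\big((s-\sigma_k)/\eta\big)\le-\kappa/16=-r\le y_k.$$

Thus $B(0,r)\subset C_0$.

*Inwardness.* Let $x=(s,y)\in C_0$. Since $S$ maps the cube into itself, the segment from $x$ to $Sx$ stays in the cube. Suppose that the $k$-th constraint is active at $x$, and put $t=(s-\sigma_k)/\eta$. The derivative of $y_k-\eta\varphi((s-\sigma_k)/\eta)$ in the direction $Sx-x$ equals

$$\eta\Big[\frac{t_+}2-\varphi(t)-\Big(\frac12-s\Big)\varphi'(t)\Big].$$

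This is positive by (3.14), because $\frac12-s\le1$. There are finitely many constraints, so $x+\lambda(Sx-x)\in C_0$ for small $\lambda>0$.

*Progress of the method.* Let $x=(s,y)\in C_0\cap V_k$ with $k<N$. Then $y_{k+1}=0$, and (3.14) forces

$$s<\sigma_{k+1}+\delta=\sigma_{k+2}\le\tfrac38.$$

Hence $Sx\in V_{k+1}$, which is (3.13). Moreover, the first coordinate of $Sx-x$ is $\eta(\frac12-s)>\eta/8$.

Finally, put $c=(L+1)/2$ and $T_\omega=I-c(I-S_\omega)$. This mapping is inward and pseudocontractive, has the same fixed point as $S_\omega$, and has Lipschitz constant at most $2c-1=L$. Evaluating $T_\omega$ is equivalent to evaluating $S_\omega$. Lemma 3.2 therefore gives $\omega$ such that

$$\|\xi_n-T_\omega\xi_n\|>c\eta/8>\varepsilon\qquad(n<N).$$

Since $N\ge1/(8\delta)=L/(2560\,\varepsilon\sqrt r)$, the theorem follows. □

Theorems 3.3 and 3.4 together give the following.

**Corollary 3.1.** *Let $r\le D/400$ and $\varepsilon\le D/128$. Consider weakly inward nonexpansive mappings satisfying (3.6). In the worst case over Banach spaces, the optimal number of evaluations with which a projection-free method guarantees residual at most $\varepsilon$ lies between*

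$$\frac1{2560}\,\frac D\varepsilon\sqrt{\frac Dr}\qquad\text{and}\qquad272\,\frac D\varepsilon\sqrt{\frac Dr}.$$

We next remove the interior ball altogether.

**Theorem 3.5.** 1) *In $\mathbb R\oplus_2\ell_2$ there are a compact convex set $C_0\ni0$ and an inward $\frac13$-contraction $S$ on $C_0$, with fixed point $p$, having the following property. Every sequence in $C_0$ with $x_1=0$ and $x_{n+1}\in\operatorname{span}\{x_i,Sx_i:i\le n\}$ satisfies $\|x_n-p\|>1$ for all $n$. In particular, for $u=x_1=0$, no coefficients that keep (1.2) in $C_0$ satisfy (i)–(iv).*

2) *There is a nonseparable Hilbert space with the following property. For every projection-free method for inward $\frac13$-contractions in this space, there is such a contraction whose fixed point is at distance greater than $1$ from every $\xi_n$.*

*Proof.* Put $\sigma_k=1-2^{-k}$ for $k\ge0$. For $k\ge1$ put $a_k=4^{-k-1}$ and $\chi_k(s)=\min\{1,2^k(s-\sigma_{k-1})_+\}$. Define

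$$C_0=\{(s,y):0\le s\le2,\ \ a_k(s-\sigma_k)_+\le y_k\le2a_k\ \ (k\ge1)\},$$

$$S(s,y)=\big(2,(2a_k\chi_k(s))_{k\ge1}\big).$$

The set $C_0$ is compact and convex. The Lipschitz constant of $S$ is at most $\big(\sum_{k\ge1}4^{-k-1}\big)^{1/2}<\frac13$, and $p=(2,(2a_k))\in C_0$ is its fixed point.

We check inwardness at $x=(s,y)\in C_0$. If $s\ge1$, then $Sx=p\in C_0$. If $s<1$, let $j\ge1$ be the least index with $\sigma_j>s$. Choose $\lambda\in(0,1)$ with $s+\lambda(2-s)\le\sigma_j$, and write $(s',y')=(1-\lambda)x+\lambda Sx$.

- For $k\ge j$, the $k$-th constraint reduces to $0\le y_k'\le2a_k$, which holds.
- For $k<j$, we have $\chi_k(s)=1$. Hence $s'$ and $y_k'$ are also the corresponding coordinates of $(1-\lambda)x+\lambda p\in C_0$, and the $k$-th constraint holds.

Thus $(s',y')\in C_0$, and $S$ is inward.

If $x=(s,y)\in C_0\cap V_k$, then $y_{k+1}=0$ forces $s\le\sigma_{k+1}<1$. Consequently $Sx\in V_{k+1}$ and $\|x-p\|>1$. In 1), induction gives $x_n\in V_{n-1}$, and the assertion about (i)–(iv) follows from Theorem 3.1 and Remark 3.1. Part 2) follows from Lemma 3.2 with $q=2$ and $N=\infty$. □

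**Remark 3.3.** Theorem 3.2 improves Theorem TZ in three respects: continuity replaces the Lipschitz condition, weak inwardness replaces inwardness, and the conditions on the coefficients are proved rather than assumed. For non-self mappings it requires an interior anchor or approximate nearest points. Theorem 3.5 shows that some additional requirement is unavoidable.

**Remark 3.4.** For $L>1$, the bounds of Theorems 3.3 and 3.4 differ by a factor of order $1+\log(LD/\varepsilon)/\log(D/r)$. They therefore have the same order when $D/r\ge(LD/\varepsilon)^a$ for a fixed $a>0$. We have not closed this gap in general, nor determined the optimal order when $E$ is required to be a Hilbert space.

## 4. NUMERICAL EXAMPLE

**Example 4.1.** Identify Euclidean $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let

$$C=\{(\zeta,t):|\zeta|\le1,\ |t|\le1\},\qquad T(\zeta,t)=\big((1+i)\zeta,\ t-\sqrt{t_+}\big).$$

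The mapping $A(\zeta,t)=(-i\zeta,\sqrt{t_+})$ is continuous and monotone, and $F(T)=\{0\}\times[-1,0]$. The last coordinate of $T$ stays in $[-1,1]$. For $|\zeta|=1$, the displacement $i\zeta$ is tangent to the unit circle. Hence $T$ is weakly inward, but it is neither inward nor Lipschitz, so Theorem TZ does not apply.

Take $u=(\frac12,-\frac12)\in\operatorname{int}C$, $x_1=(1,1)$ and $P=I$ in (3.4), so that $\theta_1=1$. Both trial points below lie in $C$.

| $\lambda$ | trial point $w$ | $\Vert Aw-Ax_1\Vert^2$ | test (3.3) |
|---|---|---|---|
| $1/2$ | $(\frac34+\frac i2,\,-\frac14)$ | $\frac{21}{16}$ | fails |
| $1/4$ | $(\frac78+\frac i4,\,\frac38)$ | $\frac5{64}+\big(1-\sqrt{3/8}\big)^2\approx0.23$ | holds |

Thus $x_2=(\frac78+\frac i4,\frac38)$ and $\theta_2=2/\sqrt5$. By Theorem 3.2(a), the backtracking terminates at every step, and $x_n$ converges to $(0,-\frac12)$, the fixed point nearest to $u$.
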